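# The Exact Primal-Dual Factor for Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a monotone submodular function on $n$ elements, the algorithm of Chakrabarty and Cote finds a set of $k$ elements and a dual solution to the Nemhauser–Wolsey linear program whose values are within a factor $1-(1-1/k)^k$. We determine the best possible factor in this statement for every $n$ and $k$. It is
$$\eta_{n,k}=1-\prod_{i=0}^{k-1}\Big(1-\frac{n}{k(n-i)}\Big),$$
and a deterministic polynomial-time algorithm attains it with $O(kn^2)$ queries. The new factor is strictly larger for all $k\ge2$, and it exceeds $3/4$ when $n=2k$.

We also give two extensions. For $k>n/2$, a stronger linear program and a lossless deterministic rounding certify a factor that matches the known value oracle hardness. Under a knapsack constraint, the best factor against the Nemhauser–Wolsey dual is exactly $1/2$.

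## 1 Introduction

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is submodular if the gain from adding an element to a set can only shrink as the set grows, and monotone if this gain is never negative. In the $k$-MSM problem we have a value oracle for a monotone submodular $f$, and we seek a $k$-element set of largest value. We call this value $\mathsf{opt}$.

The greedy algorithm achieves the factor $\eta_k:=1-(1-1/k)^k$ [NWF78], and with polynomially many queries its limit $1-1/e$ cannot be improved by a constant [NW78]. To see how well one has done on a particular instance, one also needs an upper bound on $\mathsf{opt}$ [BQS21]. Chakrabarty and Cote [CC23] obtain such bounds from the dual of a linear program of Nemhauser and Wolsey [NW81]. Their main theorem gives a deterministic algorithm that returns a $k$-set $\mathsf{ALG}$ and a feasible dual solution $\tau$ with $f(\mathsf{ALG})\ge\eta_k\cdot\mathsf{dual}(\tau)$.

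The hardness of [NW78] needs $n$ to be much larger than $k$. For $k=cn$, Filmus, Schwartz and Smal [FSS24] show that the measured continuous greedy algorithm of Feldman, Naor and Schwartz [FNS11] achieves $1-(1-c)^{1/c}$. That algorithm is randomized and outputs no dual solution. This leads us to ask: *for given $n$ and $k$, what is the largest factor that a dual solution can always certify, and can it be reached deterministically?*

We answer both parts. Our main result (Theorem 1) is a deterministic polynomial-time algorithm which, for the same linear program and the same dual as in [CC23], guarantees
$$f(\mathsf{ALG})\ \ge\ \eta_{n,k}\cdot\mathsf{dual}(\tau).$$
For no pair $(n,k)$ can this factor be increased, even with unlimited computation (Theorem 2). Whenever $2\le k<n$, it is strictly larger than both $\eta_k$ and $1-(1-k/n)^{n/k}$. For example, $\eta_{2k,k}=\frac{3k-1}{4k-2}$.

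Going further requires a stronger linear program, which we give in Section 3. It yields a deterministic algorithm with a dual certificate for the factor
$$\rho_{n,k}:=\frac{k+2\sqrt{k(n-k)}}{n+2\sqrt{k(n-k)}}$$
(Theorem 3). For every fixed rational $k/n\ge1/2$, beating $\rho_{n,k}$ by a constant takes exponentially many queries, even with randomization and without a certificate [FSS24, Theorem 1.4]. The table shows the limiting factors as $n\to\infty$.

| $k/n$ | $1/10$ | $1/4$ | $1/2$ | $3/4$ | $9/10$ |
|---|---|---|---|---|---|
| [CC23]: deterministic, with dual | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
| [FSS24]: randomized, no dual | 0.651 | 0.683 | 0.750 | 0.842 | 0.922 |
| This paper: deterministic, with dual | 0.651 | 0.683 | 0.750 | 0.866 | 0.937 |

The improvement has a cost: our main algorithm makes $O(kn^2)$ queries, against $O(kn)$ in [CC23]. The gain over $\eta_k$ also vanishes as $k/n\to0$, as Theorem 2 shows it must.

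The technical difference is that [CC23] grows one chain of sets, and a dual supported on such a chain cannot certify more than $\eta_k$ in general. We keep several partial solutions, so that every fractional point not yet ruled out has one that is making good progress for it. After a change of variables, the points for which a given partial solution falls behind form a convex set. Helly's theorem then shows that $n+1$ partial solutions suffice.

### 1.1 Related Work and Other Results

The closest earlier works are [CC23] and [FSS24]. When $k$ divides $n$, our gap example is the coverage instance that [FSS24], following Ageev and Sviridenko [AS04], use for the maximum coverage LP. The idea of derandomizing by carrying a small family of partial solutions is due to Buchbinder and Feldman [BF18], who prune with extreme points of linear programs. Their deterministic algorithms for matroids [BF24, BF25] lose an $\varepsilon$ in the factor and take time exponential in $1/\varepsilon$. Against $\mathsf{opt}$ alone, terms of order $1/k$ can be gained by partial enumeration [NW78]. Theorem 2 shows that no such device helps against the Nemhauser–Wolsey dual.

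We do not claim the number $\rho_{n,k}$ as new. For $k>n/2$ it appears in [FSS24], both as a hardness bound and as a guarantee for coverage functions. The square-root weights behind it are those of the randomized continuous double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [BFNS14]; see also Qi [Qi22]. Section 3 contributes a linear program that certifies this factor and a deterministic rounding that meets the cardinality constraint with no loss. It also applies to non-monotone functions, where it derandomizes the bound of [BFNS14] for sets of size exactly $k$ and removes its $o(1)$ term.

Chakrabarty and Cote propose studying knapsack constraints through the dual. Tang et al. [TTL+21] give a data-dependent upper bound for that problem with worst-case factor about $0.357$, and Zhang, Tang and Tang [ZTT26] develop further bounds. In Section 4 we show that Greedy+Max, which Yaroslavtsev, Zhou and Avdiukhin [YZA20] proved to be within $1/2$ of $\mathsf{opt}$, is within $1/2$ of an explicit dual solution. This is tight.

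### 1.2 Technical Preliminaries

Unless stated otherwise, $f$ is monotone and submodular with $f(\emptyset)=0$. We write $S+j$ for $S\cup\{j\}$, $f_S(j)$ for $f(S+j)-f(S)$, and $x(T)$ for $\sum_{j\in T}x_j$. Define
$$\ell_S(x):=f(S)+\sum_{j\in V}f_S(j)\,x_j .$$

**Claim 1** ([NWF78]). For all $S,T\subseteq V$ we have $f(T)\le\ell_S(\mathbf 1_T)$.

*Proof.* Monotonicity gives $f(T)\le f(S\cup T)$, and submodularity gives $f(S\cup T)\le\ell_S(\mathbf 1_T)$. ∎

Put $m_i:=k(n-i)/n$, so that $\eta_{n,k}=1-\prod_{i<k}(1-1/m_i)$.

**Claim 2.** Let $2\le k<n$. Then $m_i>1$ for all $i<k$, the factor $\eta_{n,k}$ is decreasing in $n$, and
$$\eta_{n,k}>\max\{\eta_k,\ 1-(1-k/n)^{n/k}\}.$$

*Proof.* We have $n(m_{k-1}-1)=(k-1)(n-k)>0$. Next, $m_0=k$, while for $i\ge1$ the number $m_i$ is below $k$ and increases with $n$. Finally, Bernoulli's inequality gives $1-1/m_i<(1-\frac1{n-i})^{n/k}$, and the product of the right-hand sides telescopes to $(1-k/n)^{n/k}$. ∎

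We use three classical tools.

* **Helly's theorem.** If finitely many convex sets in $\mathbb R^n$ have empty intersection, then so does a subfamily of at most $n+1$ of them.
* **Quadratic programming** [KTK80]. A rational convex quadratic can be minimized exactly over an explicitly given rational polyhedron in polynomial time.
* **The ellipsoid method** [GLS88, Chapter 6]. Suppose a polyhedron in $\mathbb R^n$ is defined by inequalities of encoding length at most $\varphi$, and a separation oracle returns violated ones among them. In time polynomial in $n$ and $\varphi$, one can find a point of the polyhedron or conclude that it is empty. In the latter case the returned inequalities are already infeasible, because the same run is valid for the polyhedron they define.

## 2 An Optimal Primal-Dual Algorithm under the Cardinality Constraint

**The Primal.** Let $\Delta:=\{x\in\mathbb R^V_{\ge0}:x(V)=k\}$. For a nonempty family $\mathcal A$ of subsets of $V$, let
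$$\mathsf{lp}(\mathcal A):=\max\{\lambda:\ x\in\Delta,\ \ \lambda\le\ell_A(x)\ \text{ for all }A\in\mathcal A\}.$$
The Nemhauser–Wolsey program is the case $\mathcal A=2^V$.

**The Dual.** As in [CC23], a dual solution is a probability distribution $\tau$ on subsets of $V$. Its value is
$$\mathsf{dual}(\tau):=\mathbf E_{S\sim\tau}[f(S)]+k\max_{j\in V}\mathbf E_{S\sim\tau}[f_S(j)]=\max_{x\in\Delta}\mathbf E_{S\sim\tau}[\ell_S(x)].$$
By Claim 1, $\mathsf{dual}(\tau)\ge\mathsf{opt}$. By LP duality, the best $\tau$ supported on $\mathcal A$ has value $\mathsf{lp}(\mathcal A)$. Apart from nonnegativity the dual has $n+1$ constraints, so a basic optimal solution uses at most $n+1$ sets.

### 2.1 Primal-Dual Algorithm

We first explain why one chain is not enough. Take $f(S)=1-(1-1/k)^{|S|}$, so that every $k$-set has value $\eta_k$. If $j\notin S$, then $f(S)+kf_S(j)=1$. Hence $\mathsf{dual}(\tau)\ge1$ whenever some element lies in no set of the support of $\tau$. For $n>k$, this applies to every dual supported on subsets of the returned solution.

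Next we dispose of the trivial cases. If $k=1$, return the best singleton and put all dual mass on $\emptyset$. Elements with $f(\{j\})=0$ have zero marginals everywhere, so we discard them. If at most $k$ elements remain, return a $k$-set containing them and put all dual mass on that set. In both cases the primal and dual values agree. Otherwise, discarding elements has only raised the target factor, by Claim 2. So we assume that
$$2\le k<n,\qquad f(S)>0\ \text{ for all }S\ne\emptyset.$$

To motivate the algorithm, suppose that we knew a primal solution $(x,\lambda)$ and held a set $S$. Add an element $j\notin S$ with probability proportional to $x_j$. In expectation, the new deficit is at most $1-1/x(V\setminus S)$ times the old deficit $\lambda-f(S)$. A partial solution is therefore promising if it has large value, and also if it has used up much of $x$. We trade one against the other linearly.

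For $0\le i\le k$ define
$$R_i:=\prod_{s=0}^{i-1}\Big(1-\frac1{m_s}\Big),\qquad H_i:=\sum_{s=i}^{k-1}\frac1{m_s-1}.$$
The *quota* of a set $S$ of size $i$ is the affine function
$$q_S(x):=1-R_i\left(1+H_i\Big(1-\frac{x(V\setminus S)}{m_i}\Big)\right).$$
Since $R_0=1$, $m_0=k$ and $H_k=0$, for every $x\in\Delta$ we have
$$q_\emptyset(x)=0,\qquad q_S(x)=\eta_{n,k}\ \text{ if }|S|=k.\tag{1}$$

We need three terms.

* A *candidate* for $\mathcal A$ is a pair $(x,\lambda)$ with $x\in\Delta$, $\lambda>0$, and $\lambda\le\ell_A(x)$ for all $A\in\mathcal A$.
* A set $S$ *serves* $(x,\lambda)$ if $f(S)\ge\lambda\,q_S(x)$.
* A family $\mathcal B$ *covers* $\mathcal A$ if every candidate for $\mathcal A$ is served by some member of $\mathcal B$.

Every $\ell_A$ is positive on $\Delta$. So candidates always exist, and a covering family is never empty.

The algorithm maintains a family $\mathcal A$ of sets available to the dual and a family $\mathcal B$ of partial solutions.

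> **Procedure** Branching Primal-Dual $(f,V,k)$
>
> 1. Let $\mathcal A$ be the empty family, and let $\mathcal B\leftarrow\{\emptyset\}$.
> 2. Repeat $k$ times:
>    * (a) *Dual step.* $\mathcal A\leftarrow\mathcal A\cup\mathcal B$.
>    * (b) *Primal step.* $\mathcal B\leftarrow\{S+j:S\in\mathcal B,\ j\notin S\}$. Query $f$ on these sets.
>    * (c) *Pruning.* For each $S\in\mathcal B$ in turn, delete $S$ if $\mathcal B\setminus\{S\}$ covers $\mathcal A$.
> 3. Return the most valuable set $\mathsf{ALG}\in\mathcal B$ and a basic optimal dual solution $\tau$ supported on $\mathcal A$.

The queries in step (b) reveal all coefficients of $\ell_A$ for the sets added in step (a). Pruning therefore needs no further queries.

#### Illustrative Example

Let $k=2$, and let $f$ be the coverage function of the sets $a=\{1,2\}$, $b=\{3,4\}$ and $c=\{2,3\}$. Greedy may start with $c$ and finish with value $3=\eta_2\cdot\mathsf{opt}$. Our target is $\eta_{3,2}=7/8$.

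Here $q_{\{j\}}(x)=\frac54-\frac98x_j$. In the first round $(x,4)$ is a candidate for every $x\in\Delta$, and $\{j\}$ serves it exactly when $x_j\ge2/3$. Since $x$ may be concentrated on any one element, no singleton is pruned. In the second round, $\{a,b\}$ is the only pair that serves the candidate $(\mathbf 1_{\{a,b\}},4)$. The algorithm returns it, with a dual of value $4$.

### 2.2 Analysis

**Theorem 1.** For all $1\le k\le n$ and every monotone submodular $f$ with $f(\emptyset)=0$, the algorithm returns a $k$-set $\mathsf{ALG}$ and a dual solution $\tau$, supported on at most $n+1$ sets, such that
$$f(\mathsf{ALG})\ \ge\ \left(1-\prod_{i=0}^{k-1}\Big(1-\frac{n}{k(n-i)}\Big)\right)\cdot\mathsf{dual}(\tau).$$
It is deterministic and makes at most $kn(n+1)$ queries, all on sets of size at most $k$. For rational $f$, its running time is polynomial in $n$ and the encoding length of the values.

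We prove the inequality here and the resource bounds in Section 2.3. The main step is the following lemma.

**Lemma 1.** Let $|S|=i<k$, $x\in\Delta$ and $0<\lambda\le\ell_S(x)$. If $S$ serves $(x,\lambda)$, then so does $S+j$ for some $j\notin S$.

*Proof.* Put $m:=x(V\setminus S)$ and, for $j\notin S$,
$$u:=1-\frac{f(S)}\lambda,\qquad z:=\frac m{m_i},\qquad u_j:=1-\frac{f(S+j)}\lambda,\qquad z_j:=\frac{m-x_j}{m_{i+1}}.$$
The two hypotheses say that
$$u\le R_i\big(1+H_i(1-z)\big),\qquad\sum_{j\notin S}x_jf_S(j)\ge\lambda u.\tag{2}$$
We need a $j$ with $u_j\le R_{i+1}(1+H_{i+1}(1-z_j))$. Note that $u_j\le u$ by monotonicity.

If $m=0$, then (2) gives $u\le0$. Every $j\notin S$ then has $u_j\le0$ and $z_j=0$, and so it works.

Let $m>0$, and draw $j\notin S$ with probability $x_j/m$. By (2), $\mathbf E[u_j]\le u(1-1/m)$. By Cauchy–Schwarz,
$$\mathbf E[x_j]=\frac1m\sum_{j\notin S}x_j^2\ge\frac m{n-i}.$$
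Since $m_{i+1}=m_i(1-\frac1{n-i})$, this gives $\mathbf E[z_j]\le z$. The desired inequality is linear in $(u_j,z_j)$, and $R_{i+1}H_{i+1}\ge0$. So it suffices to show that
$$\mathbf E[u_j]\le R_{i+1}\big(1+H_{i+1}(1-z)\big).\tag{3}$$

If $m<1$, then $z<1$ and the right side of (3) is positive. The left side is at most $\min\{u,\ u(1-1/m)\}\le0$.

If $m\ge1$, then (2) gives $\mathbf E[u_j]\le R_i(1+H_i(1-z))(1-1/m)$. Using $H_{i+1}=H_i-\frac1{m_i-1}$ and $m=zm_i$, we compute
$$\begin{aligned}
&\Big(1-\frac1{m_i}\Big)\big(1+H_{i+1}(1-z)\big)-\Big(1-\frac1m\Big)\big(1+H_i(1-z)\big)\\
&\qquad=\frac{1-z}{m}\big(1+H_i(1-z)\big)-\frac{z(1-z)}{m}\\
&\qquad=\frac{(1+H_i)(1-z)^2}{m}\ \ge\ 0 .
\end{aligned}$$
Multiplying by $R_i$ proves (3). ∎

*Proof of the inequality in Theorem 1.* We claim that $\mathcal B$ covers $\mathcal A$ at the start and after every round. At the start, $\emptyset$ serves every candidate, by (1).

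Consider a candidate for the family $\mathcal A$ after step (a). It was also a candidate before that step, so some $S$ in the old family $\mathcal B$ serves it. This $S$ now belongs to $\mathcal A$, so $\lambda\le\ell_S(x)$. By Lemma 1, a set created in step (b) serves the candidate. Step (c) preserves covering by definition, which proves the claim.

At the end, an optimal solution of $\mathsf{lp}(\mathcal A)$ is a candidate with $\lambda=\mathsf{dual}(\tau)$. Some $k$-set $S\in\mathcal B$ serves it. By (1), $f(\mathsf{ALG})\ge f(S)\ge\eta_{n,k}\cdot\mathsf{dual}(\tau)$. ∎

Before step 3, one may add the chains built by greedy and by [CC23] to $\mathcal A$, and their outputs to $\mathcal B$. Then, on every instance, our set and our dual are at least as good as theirs.

### 2.3 Convex Reformulation

The condition that $S$ serves $(x,\lambda)$ is bilinear, so we substitute $y=\lambda x$. Pairs with $x\in\Delta$ and $\lambda>0$ correspond bijectively to vectors $y\ge0$ with $\lambda(y):=y(V)/k>0$. The following two functions are linear in $y$, where $i=|S|$:
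$$L_A(y):=\lambda\,\ell_A(x)=f(A)\lambda(y)+\sum_jf_A(j)y_j,$$
$$Q_S(y):=\lambda\,q_S(x)=(1-R_i-R_iH_i)\lambda(y)+\frac{R_iH_i}{m_i}\,y(V\setminus S).$$
The candidates that $S$ does *not* serve thus correspond to the convex set
$$K_S:=\{y\ge0:\ \lambda(y)>0,\ \ \lambda(y)^2\le L_A(y)\ \ \forall A\in\mathcal A,\ \ f(S)<Q_S(y)\}.$$
A nonempty family $\mathcal B$ covers $\mathcal A$ if and only if $\bigcap_{S\in\mathcal B}K_S=\emptyset$.

**Lemma 2.** After each pruning step, $|\mathcal B|\le n+1$.

*Proof.* Adding sets to a covering family keeps it covering. So a set that could not be deleted at its turn cannot be deleted later, and the pruned family is a minimal covering family. By Helly's theorem it has a covering subfamily of size at most $n+1$, which must be the whole family. ∎

**Lemma 3.** Each covering test in step (c) takes polynomial time.

*Proof.* Let $\mathcal C$ be the family being tested. If it is empty, it does not cover. Otherwise consider the convex quadratic program
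$$\min\big\{\lambda(y)^2-\mu:\ \ y\ge0,\ \ \mu\le L_A(y)\ \ \forall A\in\mathcal A,\ \ f(S)\le Q_S(y)\ \ \forall S\in\mathcal C\big\}.$$
We claim that $\mathcal C$ fails to cover $\mathcal A$ exactly when this program has a feasible point of negative value.

Suppose $y\in\bigcap_{S\in\mathcal C}K_S$, and scale $y$ by a factor $\theta<1$ close to $1$. The constraints on $Q_S$ still hold, and $\lambda(\theta y)^2<\theta\lambda(y)^2\le L_A(\theta y)$ for all $A$. This gives a point of negative value.

Conversely, suppose $(y,\mu)$ is feasible with negative value. Each $S\in\mathcal C$ is nonempty, so $Q_S(y)\ge f(S)>0$, and in particular $\lambda(y)>0$. Scale $y$ by a factor slightly above $1$. The strict inequalities $\lambda(y)^2<L_A(y)$ survive, and those for $Q_S$ become strict. The scaled point lies in every $K_S$. ∎

**Query and Runtime Analysis.** By Lemma 2, each round queries at most $n(n+1)$ sets and performs as many covering tests. The singleton queries used to discard elements serve as those of the first round. The family $\mathcal A$ has at most $k(n+1)$ members, and $R_i$ and $H_i$ have polynomial encoding length. So all the quadratic programs and the final linear program have polynomial size. This completes the proof of Theorem 1.

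### 2.4 A Matching Integrality Gap

**Theorem 2.** For all $1\le k\le n$, there is a monotone submodular $f$ on $n$ elements for which every $k$-set has value $\eta_{n,k}$ and every dual solution has value at least $1$.

*Proof.* If $k\in\{1,n\}$, then $\eta_{n,k}=1$ and we take $f(S)=|S|/k$. Otherwise, let $p$ be the first index with $m_p\le1$. By Claim 2 and $m_{n-1}=k/n$, we have $k\le p\le n-1$. Use the product formula to define $R_i$ for all $i\le p+1$. Then $R_0,\dots,R_p>0\ge R_{p+1}$. Let
$$f(S):=1-R_{\min\{|S|,\,p+1\}}.$$

The marginal of a new element at a set of size $i$ is $R_i/m_i>0$ for $i\le p$, and zero afterwards. For $i<p$, the ratio of the marginal at size $i+1$ to that at size $i$ is $(m_i-1)/m_{i+1}$. This is at most $1$, because $m_{i+1}=m_i-k/n$. So $f$ is monotone and submodular, and every $k$-set has value $1-R_k=\eta_{n,k}$.

Let $x_j=k/n$ for all $j$. If $|S|=i\le p$, then $\ell_S(x)=1-R_i+m_i\cdot R_i/m_i=1$. If $|S|>p$, then $\ell_S(x)=f(S)\ge1$. Hence $\mathsf{dual}(\tau)\ge\mathbf E_{S\sim\tau}[\ell_S(x)]\ge1$ for every $\tau$. ∎

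The point $x$ lies in $[0,1]^V$, so adding the constraints $x_j\le1$ to the primal does not help.

## 3 A Stronger Dual for Large Cardinalities

In this section $f$ is nonnegative and submodular. It need not be monotone, and $f(\emptyset)$ may be positive. Let $0<k<n$, $d:=n-k$, and $P:=\{x\in[0,1]^V:x(V)=k\}$.

**The Primal.** A *run* starts from $X=\emptyset$ and $Y=V$ and decides the elements one at a time, in any order. An element is either *accepted* (added to $X$) or *rejected* (removed from $Y$). The run ends with $X=Y=:S$. For each element $j$, let
$$a_j:=f(X+j)-f(X),\qquad b_j:=f(Y)-f(Y-j),$$
evaluated just before $j$ is decided. Submodularity gives $a_j\ge b_j$. To a run $\pi$ we attach the affine function
$$\ell_\pi(x):=f(S)+\sum_{j\notin S}a_jx_j-\sum_{j\in S}b_j(1-x_j).$$
For a nonempty family $\mathcal L$ of runs, let $\mathsf{lp}^+(\mathcal L):=\max_{x\in P}\min_{\pi\in\mathcal L}\ell_\pi(x)$.

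If $f$ is monotone and $\pi$ decides the elements of $S$ first, then $\ell_\pi\le\ell_S$ on $P$. So these constraints strengthen those of Section 2. Their validity follows from the hybrid argument for double greedy [BFNS12].

**Claim 3.** For every run $\pi$ and every $T\subseteq V$, we have $f(T)\le\ell_\pi(\mathbf 1_T)$.

*Proof.* The set $(T\cup X)\cap Y$ starts as $T$, ends as $S$, and always lies between $X$ and $Y$. By submodularity, rejecting $j\in T$ lowers its value by at most $a_j$, and accepting $j\notin T$ raises its value by at least $b_j$. Other decisions leave it unchanged. Summing over the run proves the claim. ∎

**The Dual.** A dual solution is a distribution $\tau$ on runs, with value $\mathsf{dual}^+(\tau):=\max_{x\in P}\mathbf E_{\pi\sim\tau}[\ell_\pi(x)]$. This is the constant term of $\mathbf E[\ell_\pi]$ plus the sum of its $k$ largest coefficients. By Claim 3 it is at least $\mathsf{opt}$. By LP duality, the best $\tau$ supported on $\mathcal L$ has value $\mathsf{lp}^+(\mathcal L)$.

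Our guarantee is stated in terms of
$$\Psi(\lambda):=\frac{d\,f(\emptyset)+2\sqrt{kd}\,\lambda+k\,f(V)}{n+2\sqrt{kd}}.$$

### 3.1 Rounding Algorithm

Given $x\in P$ and a number $\lambda$, we build a run one decision at a time. We maintain a number $\mu$, initially equal to $\lambda$. Accepting $j$ adds $b_j(1-x_j)$ to $\mu$, and rejecting $j$ subtracts $a_jx_j$.

At any moment, write
$$U:=Y\setminus X,\qquad\kappa:=k-|X|,\qquad\delta:=|Y|-k,\qquad g:=x(U)-\kappa.$$
If $\kappa=0$, we stop, output $X$, and define the potential as $\Phi:=f(X)$. If $\delta=0$, we stop, output $Y$, and define $\Phi:=f(Y)$. Otherwise, let $r$ be the unique positive root of
$$p(z):=\delta z^2+2gz-\kappa,$$
and define
$$N(z):=f(X)+2\mu z+f(Y)z^2,\qquad\Phi:=\frac{N(r)}{(1+r)^2}.$$
Initially $g=0$ and $r=\sqrt{k/d}$, so $\Phi=\Psi(\lambda)$.

While $\kappa,\delta\ge1$, we compute $a_j$ and $b_j$ for all $j\in U$ at the current $X$ and $Y$, and test whether
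$$\mu\le f(X)+\sum_{j\in U}a_jx_j\qquad\text{and}\qquad\mu\le f(Y)-\sum_{j\in U}b_j(1-x_j).\tag{4}$$
These are exactly the constraints $\lambda\le\ell_\pi(x)$ for the two runs that finish by rejecting all of $U$ and by accepting all of $U$. If one fails, we return that run. Otherwise we make whichever of the $2|U|$ possible decisions gives the largest new potential.

### 3.2 Analysis

**Lemma 4.** If $\kappa,\delta\ge1$ and (4) holds, then some decision does not decrease $\Phi$.

*Proof.* **Normalization.** For constants $\theta$ and $v$, replace $f(T)$ by $f(T)-\theta(|T|-k)-v$, and replace $\mu$ by $\mu-\theta g-v$. This preserves submodularity, the inequalities (4), and the update rule for $\mu$. It turns $N(z)$ into $N(z)-\theta p(z)-v(1+z)^2$. So it lowers the potential of every state by $v$, and the same is true of terminal states.

Take $v=\Phi$, so that $r$ becomes a root of $N$. Since $p'(r)=\delta r+\kappa/r\ne0$, we can choose $\theta$ to make it a double root. We may therefore assume that $\Phi=0$ and $N(z)=-C(z-r)^2/r$ for some real $C$. That is,
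$$f(X)=-Cr,\qquad\mu=C,\qquad f(Y)=-C/r.$$
For $j\in U$ put
$$A_j:=a_j/r,\qquad B_j:=-rb_j,\qquad\xi_j:=2rx_j,\qquad\zeta_j:=2(1-x_j)/r.$$
Then $\xi_j\zeta_j=4x_j(1-x_j)\le1$, and (4) becomes
$$\sum_{j\in U}\xi_jA_j\ge2C(1+r),\qquad\sum_{j\in U}\zeta_jB_j\ge2C(1+1/r).\tag{5}$$

**One element.** Suppose that every decision makes the potential negative. Fix $j\in U$ and drop it from the subscripts.

Accepting $j$ adds $1+2(1-x)z$ to $p(z)$ and adds $a+2b(1-x)z$ to $N(z)$. The new root is $r(1-u)$ for some $u\in(0,1]$. If $\kappa=1$, we use the root $0$, that is, $u=1$; this agrees with the terminal potential.

Rejecting $j$ subtracts $z^2+2xz$ from $p(z)$ and subtracts $bz^2+2axz$ from $N(z)$. The reciprocal of the new root is $(1-w)/r$ for some $w\in(0,1]$. Here we divide both polynomials by $z^2$ and work in the variable $1/z$. If $\delta=1$, we use $w=1$, which again agrees with the terminal potential.

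Substituting $2g=\kappa/r-\delta r$ into the two new root equations gives
$$(\kappa u-1)+r^2(1-u)(\delta u-\zeta)=0,\qquad(\delta w-1)+r^{-2}(1-w)(\kappa w-\xi)=0.$$
It follows that
$$u\le\max\{1/\kappa,\ \zeta/\delta\},\qquad w\le\max\{1/\delta,\ \xi/\kappa\}.\tag{6}$$
The two new potentials are negative, which says that
$$A-\zeta(1-u)B<Cu^2,\qquad B-\xi(1-w)A<Cw^2.$$
Let $D:=1-\xi\zeta(1-u)(1-w)$, and note that $D\ge u+(1-u)w>0$. Eliminating $B$ and $A$ in turn yields
$$DA<C\big(u^2+\zeta(1-u)w^2\big),\qquad DB<C\big(w^2+\xi(1-w)u^2\big).\tag{7}$$
If $C\le0$, then $A,B<0$. This means $a<0<b$, contradicting $a\ge b$. So $C>0$.

By (6) and $\xi\zeta\le1$,
$$\frac{\xi\big(u^2+\zeta(1-u)w^2\big)}D\le\frac{u\cdot\xi u+(1-u)w\cdot w}{u+(1-u)w}\le\max\{\xi u,\,w\}\le\frac\xi\kappa+\frac1\delta .$$
Together with (7), this gives the first inequality below; it is also strict when $\xi=0$. The second follows by exchanging $(A,\xi,u,\kappa)$ with $(B,\zeta,w,\delta)$:
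$$\xi A<C\Big(\frac\xi\kappa+\frac1\delta\Big),\qquad\zeta B<C\Big(\frac\zeta\delta+\frac1\kappa\Big).\tag{8}$$

**Summing.** We have $|U|=\kappa+\delta$, and $p(r)=0$ gives
$$\sum_{j\in U}\xi_j=2r\kappa+\kappa-\delta r^2,\qquad\sum_{j\in U}\zeta_j=\frac{2\delta}r+\delta-\frac\kappa{r^2}.$$
Sum the first inequality of (8) over $U$ and compare with (5). We obtain
$$2+2r<2+2r+\frac\kappa\delta-\frac{\delta r^2}\kappa,$$
so $r<\kappa/\delta$. In the same way, the second inequality of (8) gives $1/r<\delta/\kappa$. These two conclusions contradict each other. ∎

So the rounding returns either a run with $\ell_\pi(x)<\lambda$ or a $k$-set of value at least $\Psi(\lambda)$. It makes $O(n^2)$ queries. On rational input, each potential has the form $s+t\sqrt h$ with rationals $s,t,h$ of polynomial size, and two such numbers can be compared exactly by squaring twice.

We now use the rounding as a separation oracle, following the round-or-cut method of Carr, Fleischer, Leung and Phillips [CFLP00].

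**Theorem 3.** Let $f$ be submodular with values in $\{0,\dots,M\}$. In deterministic time polynomial in $n$ and $\log M$, one can find a $k$-set $\mathsf{ALG}$ and an explicit distribution $\tau$ on runs with
$$f(\mathsf{ALG})\ge\Psi\big(\mathsf{dual}^+(\tau)\big).$$
If $f$ is monotone, then $f(\mathsf{ALG})\ge\rho_{n,k}\cdot\mathsf{dual}^+(\tau)$.

*Proof.* We maintain numbers $\lambda^-\le\lambda^+$, a $k$-set $\mathsf{ALG}$ with $f(\mathsf{ALG})\ge\Psi(\lambda^-)$, and a family $\mathcal L$ with $\mathsf{lp}^+(\mathcal L)\le\lambda^+$. Initially $\lambda^-=-nM$, so that $\Psi(\lambda^-)\le0$ and any $k$-set will do. The initial $\mathcal L$ consists of one run that accepts everything, and $\lambda^+=\mathsf{lp}^+(\mathcal L)$.

Let $\lambda$ be the midpoint of $[\lambda^-,\lambda^+]$. Apply the ellipsoid method to $\{x\in P:\ell_\pi(x)\ge\lambda\ \ \forall\pi\}$. Points outside $P$ are separated directly. Every point of $P$ that the method queries or outputs is passed to the rounding. There are two outcomes.

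* The rounding returns a set at some point. We stop the ellipsoid method, store this set as $\mathsf{ALG}$, and put $\lambda^-\leftarrow\lambda$.
* The rounding always returns a run. Then the method ends with polynomially many runs whose constraints are infeasible over $P$. We add them to $\mathcal L$ and put $\lambda^+\leftarrow\lambda$.

Each iteration halves the interval. Since $\Psi$ is increasing with slope at most $1$,
$$\epsilon:=\Psi(\mathsf{lp}^+(\mathcal L))-f(\mathsf{ALG})\le\lambda^+-\lambda^-.$$

It remains to bound positive values of $\epsilon$ away from zero. The number $\mathsf{lp}^+(\mathcal L)$ is the value of a linear program in $n+1$ variables with integer data of magnitude $O(nM)$. Its encoding length is therefore bounded by a polynomial in $n$ and $\log M$ that does not depend on $\mathcal L$. So $(n+2\sqrt{kd})\,\epsilon=(s+t\sqrt{kd})/h$ for integers $s,t,h$ whose lengths obey such a bound.

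If $s+t\sqrt{kd}\ne0$, then its absolute value is at least $1/(|s|+n|t|)$. Indeed, either it is an integer, or its product with $s-t\sqrt{kd}$ is a nonzero integer. Hence polynomially many halvings force $\epsilon\le0$. We then return $\mathsf{ALG}$ and an optimal dual $\tau$ supported on $\mathcal L$.

If $f$ is monotone, the initial run has $\ell_\pi\le f(V)$ on $P$. So $f(V)\ge\mathsf{dual}^+(\tau)$, and substituting this into $\Psi$ gives the factor $\rho_{n,k}$. ∎

## 4 A Dual-Fitting Analysis under a Knapsack Constraint

We return to monotone $f$ with $f(\emptyset)=0$. Each element now has a cost $c_j\in(0,1]$, and a set is feasible if its total cost is at most $1$. In the primal of Section 2, replace $x(V)=k$ by $\sum_jc_jx_j=1$. The dual value becomes
$$\mathsf{dual}_c(\tau):=\mathbf E_{S\sim\tau}[f(S)]+\max_{j\in V}\frac{\mathbf E_{S\sim\tau}[f_S(j)]}{c_j}.$$
By Claim 1, it bounds the value of every feasible set.

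Greedy+Max [YZA20] builds a chain $\emptyset=S_0\subset S_1\subset\cdots$ as follows. Among the new elements that still fit, it adds one with the largest ratio $f_{S_i}(j)/c_j$, and it stops when none fits. Its output $\mathsf{ALG}$ is the best feasible set of the form $S_i+j$ with $j\in V$.

**Theorem 4.** An optimal dual solution $\tau$ supported on this chain satisfies $f(\mathsf{ALG})\ge\frac12\,\mathsf{dual}_c(\tau)$. No algorithm can guarantee a larger constant against $\mathsf{dual}_c$.

*Proof.* Let $v:=f(\mathsf{ALG})$, and suppose that the inequality fails. By LP duality, there is an $x\ge0$ with $\sum_jc_jx_j=1$ and $\ell_{S_i}(x)>2v$ for all $i$.

The analysis in [YZA20] singles out the costliest element of the optimum. We instead take the costliest unit of mass of $x$, in the spirit of Shmoys and Tardos [ST93]. Since $x(V)\ge1$, we can write $x=h+x'$ with $h,x'\ge0$ and $h(V)=1$, so that for some $c^*\in(0,1]$ all costs in the support of $h$ are at least $c^*$ and all costs in the support of $x'$ are at most $c^*$. Draw $J$ from $h$ and let $Z:=1-c_J\in[0,1-c^*]$. Then
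$$s:=\mathbf E[Z]=\sum_jc_jx'_j.$$

Let $t_i$ be the cost of $S_i$. Let $\sigma_i$ be the ratio of the element added to $S_i$, with $\sigma_i=0$ if none fits. Suppose that $t_i\le1-c^*$. Then every element in the support of $x'$ fits, so $\sum_jx'_jf_{S_i}(j)\le s\sigma_i$.

If $Z\ge t_i$, then $S_i+J$ is feasible and has value at most $v$. In any case its value is at most $f(S_i)+f(\{J\})\le2v$. Therefore
$$2v<\ell_{S_i}(x)=\mathbf E[f(S_i+J)]+\sum_jx'_jf_{S_i}(j)\le2v-v\Pr[Z\ge t_i]+s\sigma_i .$$
So $s\sigma_i>v\Pr[Z\ge t_i]\ge0$. In particular $s>0$, and the chain continues past $S_i$.

Hence there is a first index $p\ge1$ with $t_p>1-c^*$, and
$$s\,f(S_p)=\sum_{i<p}s\sigma_i(t_{i+1}-t_i)>v\int_0^{t_p}\Pr[Z\ge t]\,dt=vs.$$
This contradicts $f(S_p)\le v$.

For tightness, take two elements of cost $(1+\varepsilon)/2$ and let $f(S)=|S|$. Every feasible set has value at most $1$. The point with $x_j=1/(1+\varepsilon)$ has $\ell_S(x)\ge2/(1+\varepsilon)$ for all $S$, so every dual solution has at least this value. ∎

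## 5 Conclusion

The best factor that the Nemhauser–Wolsey dual can certify is $\eta_{n,k}$ under a cardinality constraint and $1/2$ under a knapsack constraint. Both are attained in deterministic polynomial time. When $k/n$ is a constant above $1/2$, the inequalities of Section 3 certify more, and they reach the limit of the value oracle model.

We do not know whether $\eta_{n,k}$ can be attained with $O(kn)$ queries, or whether the ellipsoid method in Theorem 3 can be replaced by a pruning argument. We have not evaluated the new certificates experimentally.
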